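# Logarithmic Barriers Bound the Error of Every Local Minimum in Load-Balanced Modular Network Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modular network divides $N$ training points among $M$ agents. Its training objective, which includes $k$-means, has arbitrarily bad local minima. This paper bounds all local minima when the agents have equal loads and the soft assignments carry the logarithmic barrier of an interior-point method. Suppose that $M$ divides $N$, that the experts are $L$-Lipschitz with a free bias, and that the best equal-load error is positive. Then every data set has a barrier weight at which all local minima are within a factor $O((1+L)^4M^4)$ of that error. No distributional or separation assumption is made. For $k$-means, a second bound covers $k$ groups of unequal sizes, each having at least $8k^2N/M$ points. The logarithm is also shown to be necessary: a smooth convex entrywise regularizer gives a bounded ratio only if its derivative has order $-1/p$ near zero. In particular, entropy fails at all temperatures simultaneously on sets of ten points. A hybrid interior-point algorithm reaches the first bound using an amortized $O(NM^3)$ steps per halving of the barrier weight.

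**Keywords:** modular neural networks, interior-point methods, local minima, balanced clustering, expectation-maximization

## 1 Introduction

A modular network, or mixture of experts [7], uses a gate to send each input to one of several agents. Training must decide which points belong to which agent while also fitting the agents. Alternating between these tasks can end in a poor local minimum. For $k$-means, the ratio of a locally optimal error to the optimal one is unbounded [9] [16]. Expectation-maximization (EM) has bad local optima even for three well-separated Gaussians [8].

Szymanski, Lemmon and Bett [19] treated the assignment step as a linear program and followed its logarithmic barrier path while updating the agents. In their experiments, this hybrid interior point (HIP) algorithm had smaller and less variable errors than EM. Their analysis addressed convergence to a local optimum. It left open whether the barrier affects the *quality* of the local optima, and whether it has any advantage over the entropy term implicit in EM.

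This paper answers both questions once the linear program is required to give every agent the same load. The first contribution is a bound on the error of every local minimum of the barrier problem, on arbitrary data, whenever the barrier weight exceeds a threshold set by the noise. The bound does not depend on the number of points or on the distances between clusters. For constant experts, which is the case of $k$-means, a separate argument handles clusters of unequal sizes by using more agents than clusters. The second contribution is a converse. Among smooth convex entrywise regularizers, only those that grow like the logarithm at zero give a bounded ratio on all data sets.

Load constraints are used in clustering [4] and in large mixtures of experts [11]. The closest earlier result is due to Luo and Mixon [12]. They show that balanced $k$-means has no spurious local minima after its objective is averaged over the noise of a balanced mixture. That average is taken with the assignment fixed, so the assignment cannot adapt to the noise. Section 5.1 shows that such adaptation creates arbitrarily bad minima.

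Other related guarantees need assumptions on the distribution. Sinkhorn EM [14] combines load constraints with entropy, and it avoids some traps of the Gaussian likelihood [13]. Equal-mass quantization of a density has error bounds when the centres start well spread [15]. Global convergence is known for population EM on the line with free weights [2], and for over-parameterized gradient EM on separated Gaussians [20]. I know of no earlier smooth clustering objective with exactly $M$ centres whose local minima all have a bounded ratio on arbitrary data.

The mechanism is as follows. Suppose that two agents at distance $\Delta$ share a cluster of width $\sigma$. Each point prefers one of them by a margin of about $\sigma\Delta$, which can lock a wrong assignment in place. A logarithmic barrier of weight $\tau$ resists reassignment with curvature about $(\sigma\Delta)^2/\tau$. Moving the centres supplies negative curvature of about $\Delta^2$. The distance cancels, so the wrong assignment becomes a saddle once $\tau$ is large compared with $\sigma^2$. With entropy, the resisting curvature is exponential in $\sigma\Delta/\tau$ and there is no such cancellation.

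Section 2 defines the networks and section 3 gives the algorithm. Section 4 states the results, and section 5 gives examples that mark their limits. Section 6 discusses what remains open. The proofs are in appendix A. They do not use the convergence theorems of [19].

## 2 Modular Neural Networks

The training set consists of points $x_j=(z_j,y_j)\in\mathbb R^R\times\mathbb R$, for $j=1,\dots,N$. The average over $j$ is written $\langle\cdot\rangle$.

Agent $m$ has a centre $\omega_m\in\mathbb R^R$, a bias $\beta_m\in\mathbb R$, and an expert $f_m$. The expert belongs to a class $\mathcal F$ of real functions that contains $0$. The agent outputs $f_m(z)+\beta_m$, and the gate selects the nearest centre. Let $\Theta$ denote all of these parameters, and put

$$\theta_m=(\omega_m,\beta_m),\qquad u_{jm}=(z_j,\;y_j-f_m(z_j)).$$

The loss of agent $m$ on point $j$ is

$$d_{jm}=\|u_{jm}-\theta_m\|^2=\|z_j-\omega_m\|^2+(y_j-f_m(z_j)-\beta_m)^2 .$$

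For linear experts this is the regularized loss of [19], with a bias included. For *constant experts*, meaning $\mathcal F=\{0\}$, it is the $k$-means loss on the points $x_j$.

An assignment is a non-negative $N\times M$ matrix $Q$ with unit row sums.

**Problem 1.** *Minimize $E(Q,\Theta)=\langle\sum_m Q_{jm}d_{jm}\rangle$ over all assignments $Q$ and all $\Theta$.*

Let $E^*$ be the infimum. Let $\mathcal Q$ be the set of assignments whose column sums all equal $N/M$, and let $E_{\rm bal}\ge E^*$ be the infimum with $Q\in\mathcal Q$. When $M$ divides $N$, the vertices of $\mathcal Q$ are zero-one matrices. One linear program then rounds any $Q\in\mathcal Q$ without increasing $E$.

**Problem 2.** *For a weight $\tau>0$, minimize $E(Q,\Theta)-\tau\langle\sum_m\log Q_{jm}\rangle$ over strictly positive $Q\in\mathcal Q$ and all $\Theta$.*

The analysis compares a network with a partition $G_1,\dots,G_k$ of the training set. The algorithm is never given this partition. Call it *balanced* if it has $M$ groups of $N/M$ points each.

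Let $i(j)$ be the group of point $j$. Let $\mu_i$, $\bar z_i$ and $\bar u_{im}$ be the means of $x_j$, $z_j$ and $u_{jm}$ over $G_i$. The pooled within-group covariance is $\langle (x_j-\mu_{i(j)})(x_j-\mu_{i(j)})^T\rangle$. Its trace is denoted by $W$ and its largest eigenvalue by $\sigma^2$.

Split the within-group residual as

$$u_{jm}-\bar u_{i(j)m}=(\xi_j,\zeta_{jm})\in\mathbb R^R\times\mathbb R .$$

The *noise level* of the partition is

$$\nu=\max_{\dim U\le 2M}\langle\|P_U\xi_j\|^2\rangle+\sup_{f_1,\dots,f_M\in\mathcal F}\langle\max_m\zeta_{jm}^2\rangle ,\tag{1}$$

where $P_U$ is the orthogonal projection onto the subspace $U$. For constant experts, $\nu\le W$.

## 3 Load-Balanced Hybrid Interior Point Algorithm

### 3.1 Stable points

A *direction* is an $N\times M$ matrix with zero row sums and zero column sums. For any $N\times M$ matrix $h$, and any $M$-tuple $X$ of vectors, define

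$$T(h)_m=M\langle h_{jm}u_{jm}\rangle,\qquad |X|^2=\frac1M\sum_m\|X_m\|^2 .$$

Hold the experts fixed. For $Q\in\mathcal Q$, the best value of $\theta$ is $T(Q)$. Every agent carries a fraction $1/M$ of the data, so for a direction $h$,

$$E(Q+h,T(Q+h))=E(Q,T(Q))+\Big\langle\sum_m h_{jm}d_{jm}\Big\rangle-|T(h)|^2 ,\tag{2}$$

where the losses are evaluated at $\theta=T(Q)$.

**Definition.** A feasible point of Problem 2 is *$\tau$-stable* if it satisfies three conditions.

- **(S1)** $\theta=T(Q)$.
- **(S2)** There are numbers $a_j,b_m$ for which the slacks $s_{jm}=d_{jm}-a_j-b_m$ satisfy $\tau/2\le Q_{jm}s_{jm}\le 3\tau/2$.
- **(S3)** Every direction $h$ satisfies $|T(h)|^2\le\tau\langle\sum_m h_{jm}^2/Q_{jm}^2\rangle$.

Every local minimum of Problem 2 is $\tau$-stable. This holds even if it is minimal only in $(Q,\theta)$, with the experts fixed. Stationarity in $\theta$ gives (S1). By (2), the first-order condition in $Q$ gives $Q_{jm}s_{jm}=\tau$, and the second-order condition gives (S3) with $\tau/2$ in place of $\tau$.

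### 3.2 Component updates

Let $g$ be the orthogonal projection of the matrix $(Q_{jm}d_{jm}/\tau-1)$ onto the subspace of matrices $(h_{jm}/Q_{jm})$ with $h$ a direction. Its Euclidean norm is the proximity measure of [5] [19]. For suitable $a_j,b_m$ we have $g_{jm}=Q_{jm}s_{jm}/\tau-1$. Hence $\|g\|\le1/2$ implies (S2).

The linear and quadratic updates below follow the pattern of [19]. The curvature update is a familiar device in nonconvex barrier methods [6].

**Algorithm 3.1.** Choose a strictly positive $Q\in\mathcal Q$, experts $f_m$, and a weight $\tau=\tau_0$. Repeat the following.

1. *Quadratic update.* Set $\theta=T(Q)$. Optionally, change $\Theta$ in any way that does not increase $E$, and set $\theta=T(Q)$ again.
2. *Linear update.* If $\|g\|>1/2$, multiply each $Q_{jm}$ by $1-g_{jm}/(3\|g\|)$ and return to step 1.
3. *Curvature update.* If a direction $h$ violates (S3), scale it so that $\sum_{jm}h_{jm}^2/Q_{jm}^2=1/9$. Choose its sign so that $\sum_{jm}g_{jm}h_{jm}/Q_{jm}\le0$. Add it to $Q$ and return to step 1.
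4. Report $(Q,\Theta)$, which is $\tau$-stable, and halve $\tau$.

## 4 Theoretical results

The numerical constants below have not been optimized.

### 4.1 Groups of equal size

**Theorem 1 (Appendix A).** *Consider any training set, any expert class, and any balanced partition with noise level $\nu$. If $\tau\ge10^4M\nu$, then every $\tau$-stable point, and hence every local minimum of Problem 2, satisfies*

$$E(Q,\Theta)\le E^*+1100\,M^3\tau .$$

*Moreover, some permutation $\pi$ satisfies*

$$\frac1M\sum_i\|\bar z_i-\omega_{\pi(i)}\|^2\le1100\,M^3\tau .$$

The comparison is with $E^*$, the optimum without load constraints. The next result bounds the threshold in more familiar terms.

**Corollary 2 (Appendix A).** *Let $M$ divide $N$.*

*(a) If all experts are $L$-Lipschitz, the error bound of Theorem 1 holds whenever $\tau\ge3\cdot10^4(1+L)^4M E_{\rm bal}$. If $E_{\rm bal}>0$ and $\tau$ equals this threshold, every local minimum has*

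$$E=O\big((1+L)^4M^4\big)\,E_{\rm bal}.$$

*(b) If the experts are linear with slopes of norm at most $L$, the conclusions of Theorem 1 hold for a balanced partition whenever $\tau\ge10^4(3+L^2)M^2\sigma^2$.*

At the threshold in (b), the excess error is $O((1+L^2)M^5\sigma^2)$, whatever the input dimension. When the groups are far enough apart, the approximate guarantee becomes exact.

**Corollary 3 (Appendix A).** *Let the experts be $L$-Lipschitz. Suppose that a balanced partition has groups of diameter at most $\delta$, with input means $\bar z_i$ at least $\Delta$ apart. Suppose also that*

$$3\cdot10^4(1+L)^2M\delta^2\le\tau\le\frac{\Delta^2}{2\cdot10^4M^4}.$$

*Then the gate of every $\tau$-stable point reproduces this partition exactly. The infimum of $E$ with this partition fixed is $E^*$.*

### 4.2 Groups of unequal size

If the natural groups have unequal sizes, equal loads force some agents to straddle them. The error $E$ may then be large. For constant experts, the centres nevertheless locate every sufficiently large group.

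**Theorem 4 (Appendix A).** *Let the experts be constant. Consider any partition into $k$ groups of any sizes, and let $\tau\ge10^4M^3\sigma^2$. At every $\tau$-stable point, each group $G_i$ with at least $8k^2N/M$ points has an agent $m$ with*

$$\|\theta_m-\mu_i\|^2\le100\,M^3\tau .$$

*If all groups are that large, then sending each point to its best agent gives error*

$$\langle\min_m d_{jm}\rangle\le W+100\,M^3\tau .$$

The group proportions need not be known, and there is no condition on the distances between groups.

### 4.3 Necessity of the logarithm

Let $r$ be convex and twice continuously differentiable on $(0,1]$. Extend it to $0$ by its limit, which may be $+\infty$. For constant experts, consider the objective

$$E(Q,\Theta)+\tau\Big\langle\sum_m r(Q_{jm})\Big\rangle,\qquad Q\in\mathcal Q .\tag{3}$$

The choice $r(p)=p\log p$ is the one used in deterministic annealing [18] and Sinkhorn EM [14]. Call $r$ *logarithmic* if

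$$0<\liminf_{p\to0}p|r'(p)|\le\limsup_{p\to0}p|r'(p)|<\infty .$$

Entropy, quadratic penalties, fractional powers and inverse barriers are not logarithmic.

**Theorem 5 (Appendix A).**

*(a) Suppose that $r$ is not logarithmic. For every $K$ there is a data set of ten points in $\mathbb R^3$, with $M=5$ and $0<E_{\rm bal}\le1$, on which (3) has a local minimum with $E>K$ for every $\tau>0$.*

*(b) Suppose that $r$ is logarithmic and that $p^2r''(p)$ is bounded. For every data set with $M\mid N$ and $E_{\rm bal}>0$, there is a weight at which all local minima of (3) have $E\le C_rM^4E_{\rm bal}$. The constant $C_r$ depends only on $r$.*

In (a), one data set defeats all weights. Tuning the temperature to the data therefore cannot remove the bad minima.

### 4.4 Computational properties

Define the potential

$$\Psi=\frac N\tau(E-E^*)-\sum_{jm}\log(MQ_{jm}).$$

Let $\Psi_0$ be its value after the first quadratic update.

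**Theorem 6 (Appendix A).** *Algorithm 3.1 reports a $\tau_0$-stable point after at most $36\Psi_0$ updates of $Q$. If $\tau_t=2^{-t}\tau_0\ge10^4M\nu$ for some balanced partition, it reports a $\tau_t$-stable point after at most*

$$36\,(\Psi_0+1100\,NM^3t)$$

*updates. With $n=NM$, each update takes $O(n^3+n^2R)$ real arithmetic operations and square roots, apart from work on the experts.*

The uniform assignment has $\Psi_0\le N$ if $\tau_0$ is at least the initial error. The value of $\nu$ need not be known: one can start with a large weight and keep the best network reported.

## 5 Examples

All examples use constant experts.

### 5.1 A cycle locked by noise

Let $e_0,e_1,e_2$ be horizontal unit vectors in $\mathbb R^3$ at angles $0^\circ,120^\circ,240^\circ$, with indices taken modulo 3. Let $J$ be the horizontal rotation by $90^\circ$. Choose $10\le A\le D$ and $H\ge100D$.

The data consist of six *lower* points $x_i^\pm=De_i\pm Je_i$ and two copies of each of the *upper* points $(\pm A/2,0,H)$. Let $M=5$. The five natural pairs give $E_{\rm bal}\le1$. The lower points are distinct, so $E_{\rm bal}>0$.

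In the trap, agent $m\in\{0,1,2\}$ takes $x_m^+$ and $x_{m+1}^-$ and sits midway between them. Put $\chi(p)=r'(1)-r'(p)$, which is non-negative and non-increasing.

**Proposition 7 (Appendix A).** *Let $c=10^{-5}$. If*

$$8\tau\chi(c/D)<D\qquad\text{and}\qquad8\tau\chi(c/H)<H^2,\tag{4}$$

*then (3) has a local minimum with $E\ge D^2/3$.*

Taking $r=0$ shows that equal loads alone are insufficient. For $r=-\log$, condition (4) holds for every $D$ when $\tau\le10^{-6}$. Thus Theorem 1 needs a lower bound on $\tau$.

### 5.2 Free loads

The barrier alone is also insufficient, because the classical trap of [8] [9] survives it.

**Proposition 8 (Appendix A).** *Remove the load constraints from Problem 2, and fix $\tau>0$ and $K>1$. Take $M=3$ and the points $-K,K,D$ on a line, so that $E^*=0$. For all large $D$ there is a local minimum with $E\ge\frac23(K-1)^2$.*

### 5.3 The simplex

The mixture experiments of [19] placed the means at the vertices of a simplex. Take $N=M$ orthogonal points of norm $\Delta$, so that $\nu=E^*=0$. The uniform assignment is stationary, and $|T(h)|^2=\Delta^2\sum h_{jm}^2/M$. The barrier's quadratic term is $\tau M\sum h_{jm}^2/2$.

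By (2), this point is a local minimum when $\Delta^2<M^2\tau/2$. Its error is $(1-1/M)\Delta^2$. The factor $M^3$ in Theorem 1 therefore cannot be replaced by $o(M^2)$.

## 6 Discussion

In [19], the logarithmic barrier was chosen for its computational properties. The results above show that, with equal loads, it also controls the quality of every local minimum. A non-logarithmic regularizer of the form (3) cannot do so.

The ratio proved here is much larger than those of specially designed clustering algorithms, such as seeded $k$-means [1]. Its value is that it applies to any method that finds a local minimum at a suitable weight, from any starting point. The bounds concern the regularized training error and say nothing about generalization. Theorem 5 concerns the error of soft assignments at local minima on finite data. It does not exclude guarantees for particular annealing schedules or distributions.

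Three questions remain open. The first is whether the excess error in Theorem 1 has order $M^2\tau$. The second is whether $k^2$ can be reduced to $k$ in Theorem 4. The third is whether the logarithmic iteration bound extends to unequal groups, for which Theorem 6 gives only $36\Psi_0$.

## A Appendix

### A.1 Proofs for groups of equal size

Fix a balanced partition with noise level $\nu$, and put $\Xi=\langle\|\xi_j\|^2\rangle$. The proofs use the fact that only a low-dimensional projection of the noise interacts with the centres. This idea is familiar from spectral clustering [10].

**Lemma 9.**

*(a) $E^*\ge\Xi-\nu$.*

*(b) Let $B\ge0$ be an $N\times M$ matrix with column sums $N/M$ and row sums at most $\lambda$. Put $e(B)_m=M\langle B_{jm}(\xi_j,\zeta_{jm})\rangle$. Then $|e(B)|^2\le\lambda\nu$.*

**Proof:** (a) For any centres, the vectors $\bar z_i-\omega_m$ span a subspace $U$ of dimension at most $2M$. Every $m$ satisfies $d_{jm}\ge\|\xi_j\|^2-\|P_U\xi_j\|^2$. Average over $j$.

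(b) Let $U$ be the span of the input parts of the $M$ vectors $e(B)_m$. Replacing $\xi_j$ by $P_U\xi_j$ leaves these vectors unchanged. Jensen's inequality gives

$$\|e(B)_m\|^2\le M\langle B_{jm}(\|P_U\xi_j\|^2+\zeta_{jm}^2)\rangle .$$

Average over $m$ and apply (1). □

**Lemma 10.** *Let $Q\in\mathcal Q$ and $\theta=T(Q)$, and let $s_{jm}=d_{jm}-a_j-b_m\ge0$. Suppose that $\Gamma\ge\tau>0$ and $\tau\ge10^4M\nu$. Suppose also that*

$$\Big\langle\sum_mQ_{jm}s_{jm}\Big\rangle\le\Gamma,\qquad |T(h)|^2\le\frac4\tau\Big\langle\sum_mh_{jm}^2s_{jm}^2\Big\rangle\ \text{ for all directions }h.\tag{5}$$

*Put $V=\langle\sum_mQ_{jm}\|\bar u_{i(j)m}-\theta_m\|^2\rangle$. Then both $V$ and $E-E^*$ are at most $470M\Gamma^2/\tau$.*

**Proof:** The proof draws two random matchings of groups to agents and tests the curvature along their difference. Put $\tilde V=V+\nu$.

*Step 1: expansion of the error.* Expanding each loss about its group mean gives

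$$E=\Xi+V+2C+\Big\langle\sum_mQ_{jm}\zeta_{jm}^2\Big\rangle,\qquad C=\Big\langle\sum_mQ_{jm}\,(\xi_j,\zeta_{jm})\cdot(\bar u_{i(j)m}-\theta_m)\Big\rangle .$$

In $C$, we may project $\xi_j$ onto the span of the vectors $\bar z_i-\omega_m$. The Cauchy–Schwarz inequality then gives $|C|\le\sqrt{\nu V}$. Therefore

$$\Xi+V-2\sqrt{\nu V}\le E\le\Xi+V+2\sqrt{\nu V}+\nu .\tag{6}$$

*Step 2: random matchings.* Let $P_{im}$ be the mean of $Q_{jm}$ over $G_i$. This matrix is doubly stochastic. By Birkhoff's theorem [3], there is a random permutation $\pi$ with $\Pr[\pi(i)=m]=P_{im}$.

Let $Q^\pi\in\mathcal Q$ send all of $G_i$ to agent $\pi(i)$. Define

$$X^\pi=T(Q^\pi),\qquad V_\pi=|X^\pi-\theta|^2,\qquad S_\pi=\Big\langle\sum_mQ^\pi_{jm}s_{jm}\Big\rangle\ge0,\qquad S=\mathbb E S_\pi .$$

Since $X^\pi_{\pi(i)}=\bar u_{i\pi(i)}$, we have $\mathbb EV_\pi=V$ and $\theta-\mathbb EX^\pi=e(Q)$. Let $\pi'$ be an independent copy of $\pi$, and put $Y=|X^\pi-X^{\pi'}|^2$. Lemma 9(b) gives

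$$V=\tfrac12\mathbb EY+|e(Q)|^2\le\tfrac12\mathbb EY+\nu .\tag{7}$$

*Step 3: first-order bounds.* The matrices $Q^\pi$ and $Q$ have the same row and column sums. Consequently

$$S_\pi=\Big\langle\sum_mQ_{jm}s_{jm}\Big\rangle+E(Q^\pi,\Theta)-E .$$

The residuals have mean zero in each group, so $E(Q^\pi,\Theta)=\Xi+V_\pi+\epsilon_\pi$ with $0\le\epsilon_\pi\le\nu$. Taking expectations and using (5) and (6), we obtain

$$S\le\Gamma+\nu+2\sqrt{\nu V}\le\Gamma+3\sqrt{\nu\tilde V}.\tag{8}$$

The same identity gives $S_\pi-S\ge V_\pi-V-\nu$, and hence $V_\pi\le\tilde V+S_\pi$. With $Z=S_\pi+S_{\pi'}$, it follows that

$$Y\le2V_\pi+2V_{\pi'}\le4\tilde V+2Z .\tag{9}$$

*Step 4: a second-order bound.* Fix $\pi$ and $\pi'$. For $j\in G_i$, put $t_j=s_{j\pi(i)}+s_{j\pi'(i)}$. Let $\bar t_i$ be the mean of $t_j$ over $G_i$, so that $\sum_i\bar t_i=MZ$.

Let $H_i=\{j\in G_i:t_j\le2\bar t_i\}$. By Markov's inequality, $H_i$ contains at least half of $G_i$. The mean of $t_j$ over $H_i$ is at most $\bar t_i$.

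Put $\gamma_j=|G_i|/|H_i|\le2$ on $H_i$, and $\gamma_j=0$ on the rest of $G_i$. Then $\gamma_jt_j\le4\bar t_i$, and the mean of $\gamma_jt_j$ over $G_i$ is at most $\bar t_i$. The mean of $\gamma_j^2t_j^2$ over $G_i$ is therefore at most $4\bar t_i^{\,2}$.

The matrices $B_{jm}=\gamma_jQ^\pi_{jm}$ and $B'_{jm}=\gamma_jQ^{\pi'}_{jm}$ both have row sums $\gamma_j$ and column sums $N/M$. Thus $h=B-B'$ is a direction, and (5) gives

$$|T(h)|^2\le\frac4\tau\langle\gamma_j^2t_j^2\rangle\le\frac{16}{\tau M}\sum_i\bar t_i^{\,2}\le\frac{16MZ^2}{\tau}.$$

Also $T(h)=X^\pi-X^{\pi'}+e(B)-e(B')$. Lemma 9(b) gives $|e(B)-e(B')|^2\le8\nu$. Hence

$$Y\le16\nu+32MZ^2/\tau .\tag{10}$$

*Step 5: combining the bounds.* The minimum of two non-negative numbers is at most their geometric mean. With $\rho=\sqrt{M\tilde V/\tau}$, the bounds (9) and (10) give

$$Y\le16\nu+2Z+\min\{4\tilde V,\ 32MZ^2/\tau\}\le16\nu+(2+12\rho)Z .$$

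This is linear in $Z$, and $\mathbb EZ=2S$. By (7),

$$\tilde V\le10\nu+(2+12\rho)S .$$

If $\rho<2$, then $\tilde V<4\tau/M$. If $\rho\ge2$, then (8) gives

$$\tilde V\le10\nu+13\rho\Gamma+39\tilde V\sqrt{M\nu/\tau}\le13.001\,\rho\Gamma+0.39\,\tilde V .$$

In either case $\tilde V\le460M\Gamma^2/\tau$.

Finally, (6) and Lemma 9(a) give $E-E^*\le\tilde V+2\sqrt{\nu V}+\nu$. Since $\nu\le10^{-4}M\Gamma^2/\tau$, this is at most $470M\Gamma^2/\tau$. □

**Proof of Theorem 1:** By (S2), the slacks are positive and $1/Q_{jm}\le2s_{jm}/\tau$. Conditions (S2) and (S3) therefore imply (5) with $\Gamma=3M\tau/2$. Lemma 10 bounds both $E-E^*$ and $V$ by $1100M^3\tau$. Some permutation has $V_\pi\le V$. Keeping only the input coordinates of $X^\pi-\theta$ proves the second claim. □

**Proof of Corollary 2:** (a) The function $(z,y)\mapsto y-f_m(z)$ is $\sqrt{1+L^2}$-Lipschitz. Thus $\zeta_{jm}^2$ is at most $1+L^2$ times the mean of $\|x_j-x_{j'}\|^2$ over $j'\in G_{i(j)}$. The average of this mean over $j$ is $2W$. Every partition therefore satisfies

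$$\nu\le W+2(1+L^2)W\le3(1+L)^2W .\tag{11}$$

The triangle inequality gives

$$\|x_j-(\omega_m,\ f_m(\omega_m)+\beta_m)\|\le(1+L)\sqrt{d_{jm}} .$$

Group means minimize squared distance. Hence $W$ is at most $(1+L)^2$ times the error of any network that uses the partition as its assignment.

Since $E$ is linear in $Q$, one of the finitely many balanced partitions has infimal error $E_{\rm bal}$. For that partition, $\nu\le3(1+L)^4E_{\rm bal}$. Apply Theorem 1.

(b) The first term of (1) is at most $2M\sigma^2$. For each $m$ we have $\langle\zeta_{jm}^2\rangle\le(1+L^2)\sigma^2$. Bounding the maximum over $m$ by the sum gives $\nu\le(3+L^2)M\sigma^2$. □

**Proof of Corollary 3:** We have $W\le\delta^2$, so Theorem 1 applies by (11). It gives $\|\bar z_i-\omega_{\pi(i)}\|^2\le1100M^4\tau<\Delta^2/16$ for each $i$. The hypotheses also give $(\sqrt M+1+L)\delta<\Delta/4$. Every input in $G_i$ is therefore closer than $\Delta/2$ to $\omega_{\pi(i)}$, and farther than $\Delta/2$ from all other centres.

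In computing $E^*$, it suffices to consider parameters with $\langle\min_md_{jm}\rangle\le\delta^2$, because the partition itself achieves error $W$. For such parameters, each $G_i$ contains a point with loss at most $M\delta^2$ under some agent $m(i)$. Every point of $G_i$ then has

$$\sqrt{d_{j\,m(i)}}\le(\sqrt M+1+L)\delta<\Delta/4 .$$

It follows that $\|\omega_{m(i)}-\bar z_i\|<\Delta/4$, so $i\mapsto m(i)$ is a bijection. Every other agent has $\sqrt{d_{jm}}>\Delta/2$ on $G_i$. The best assignment for these parameters is thus the given partition. □

### A.2 Proofs for groups of unequal size

In this subsection $u_{jm}=x_j$, and $\xi_j$ denotes the full residual $x_j-\mu_{i(j)}$. Write $\int_l$ for $\frac MN\sum_{j\in G_l}$, and $\int$ for $\sum_l\int_l$. Let $Q_m$ be column $m$ of $Q$. Then $\int1=M$ and $\int Q_m^2\le\int Q_m=1$. Define

$$P_{lm}=\int_lQ_m,\qquad q_{lm}=\Big(\int_lQ_m^2\Big)^{1/2}\ge\frac{P_{lm}}{\sqrt M},\qquad\eta=\sigma\sqrt M\le\frac{\sqrt\tau}{100M}.$$

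Every vector $v$ satisfies $\int(\xi\cdot v)^2\le\eta^2\|v\|^2$. Consequently $\|\int t\,\xi\|\le\eta$ whenever $\int t^2\le1$.

**Lemma 11.** *At a $\tau$-stable point as in Theorem 4, fix distinct agents $m,m'$. Put $v=\theta_m-\theta_{m'}$ and $B=\frac32\sqrt M\tau+2\eta\|v\|$. Then $s_{jm'}-s_{jm}=\psi(x_j)$ for an affine function $\psi$ with gradient $2v$. Every group $l$ satisfies*

$$-B/q_{lm}\le\psi(\mu_l)\le B/q_{lm'} .\tag{12}$$

*Any two groups $i\ne l$ satisfy*

$$\min\{P_{im},P_{im'},P_{lm},P_{lm'}\}\,\|\mu_l-\mu_i\|\le8\sqrt{M\tau}+8\eta\|v\|/\sqrt\tau .\tag{13}$$

**Proof:** The form of $\psi$ follows by expanding the two losses. On $G_l$, condition (S2) gives

$$\psi(\mu_l)+2\xi_j\cdot v\le s_{jm'}\le\frac{3\tau}{2Q_{jm'}} .$$

Multiply by $Q_{jm'}^2$ and apply $\int_l$. This yields

$$\psi(\mu_l)\,q_{lm'}^2\le\tfrac32\tau P_{lm'}+2\eta\|v\|q_{lm'}\le Bq_{lm'} .$$

Exchanging the two agents proves the other half of (12).

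Next, label the two agents $a,b$ so that $q_{la}\le q_{lb}$, and put $t=Q_a$ on $G_l$. By (12),

$$\Big(\int_lt^2\psi(x)^2\Big)^{1/2}\le B+2\eta\|v\| .$$

By (S2),

$$t_j/Q_{jb}\le2t_j\big(s_{ja}+|\psi(x_j)|\big)/\tau\le3+2t_j|\psi(x_j)|/\tau .$$

Together with $t_j/Q_{ja}=1$, these bounds give

$$\Big(\int_lt^2\,(Q_m^{-2}+Q_{m'}^{-2})\Big)^{1/2}\le7\sqrt M+8\eta\|v\|/\tau .\tag{14}$$

Define $t$ on $G_i$ in the same way. Let $\lambda$ be the minimum in (13). Scale $t$ down on each of the two groups so that $\int_lt=\int_it=\lambda$. Let column $m$ of $h$ equal $t$ on $G_l$ and $-t$ on $G_i$, and let column $m'$ be its negative. Set all other entries to zero.

Then $h$ is a direction, $T(h)_{m'}=-T(h)_m$, and $\|T(h)_m-\lambda(\mu_l-\mu_i)\|\le2\eta$. Condition (S3) and (14) give

$$2\|T(h)_m\|^2\le2\tau\big(7\sqrt M+8\eta\|v\|/\tau\big)^2 .$$

Since $2\eta\le\sqrt{M\tau}$, this proves (13). □

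**Proof of Theorem 4:** Fix a group with $\int_i1\ge8k^2$, and put $\kappa=4k^2/M\le1/2$. The agents with $P_{im}<\kappa$ contribute at most $4k^2$ to $\sum_mP_{im}=\int_i1$. Each $P_{im}$ is at most $1$. Hence at least $4k^2$ agents have $P_{im}\ge\kappa$.

For these agents put $o_m=\theta_m-\mu_i$ and $\ell_m=\|o_m\|$. Suppose, for a contradiction, that every $\ell_m$ exceeds $\rho=10\sqrt{M^3\tau}$. By (S1),

$$o_m=\sum_{l\ne i}P_{lm}(\mu_l-\mu_i)+\int Q_m\xi ,\tag{15}$$

and the last term has norm at most $\eta\le\ell_m/2$. So $k\ge2$, and for each of these agents some $l\ne i$ satisfies $P_{lm}\|\mu_l-\mu_i\|\ge\ell_m/(2k)$. By the pigeonhole principle, one group $l$ does so for a set $\mathcal B$ of $b>4k$ agents.

*The offsets have very different lengths.* Take distinct $m,m'\in\mathcal B$ with $\ell_{m'}\le\ell_m$. Then $\|v\|\le2\ell_m$. The minimum in (13) is at least $\kappa\min\{P_{lm},P_{lm'}\}$. Therefore

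$$\frac{2k\,\ell_{m'}}M\le8\sqrt{M\tau}+\frac{16\eta\,\ell_m}{\sqrt\tau}\le\frac{0.8\,\ell_{m'}+0.16\,\ell_m}M .$$

It follows that $\ell_{m'}/\ell_m\le0.16/k$.

*The offsets make large angles.* By (S1) and (S2),

$$\psi(\mu_i)+2o_{m'}\cdot(o_m-o_{m'})=\psi(\theta_{m'})=\int Q_{m'}\psi(x)\le\tfrac32M\tau .$$

By (12),

$$-\psi(\mu_i)\le\sqrt MB/\kappa\le\tfrac38M^2\tau+M^{3/2}\eta\,\ell_m .$$

Combine these inequalities, divide by $2\ell_m\ell_{m'}$, and use $k\le M$. The result is

$$\frac{o_m\cdot o_{m'}}{\ell_m\ell_{m'}}\le\frac{0.16}k+\frac{M^2\tau}{\rho^2}+\frac{M^{3/2}\eta}{2\rho}\le\epsilon:=\frac1{2k}.$$

*There is no room for so many offsets.* The last step is a standard variant of Rankin's bound [17]. Put $w_m=o_m/\ell_m$ for $m\in\mathcal B$. Each inner product $t$ of two distinct such vectors lies in $[-1,\epsilon]$, so $t^2\le\epsilon-(1-\epsilon)t$. Over ordered pairs, these inner products sum to at least $-b$, because $\|\sum w_m\|^2\ge0$. Hence

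$$\Big\|\sum_{m\in\mathcal B}w_mw_m^T\Big\|_F^2=\sum_{m,m'\in\mathcal B}(w_m\cdot w_{m'})^2\le2b+\frac{b^2}{2k}.$$

The vectors $\mu_l-\mu_i$ span a subspace $U$ of dimension at most $k-1$. By (15), $\|P_Uw_m\|^2\ge1-\eta^2/\rho^2\ge1-\epsilon$. Compressing the matrix to $U$ and comparing its Frobenius norm with its trace gives

$$\Big\|\sum_{m\in\mathcal B}w_mw_m^T\Big\|_F^2\ge\frac{b^2(1-\epsilon)^2}{k-1}\ge\frac{b^2}k .$$

Thus $b\le4k$, which is a contradiction. For the final claim of the theorem, send each group to the agent just found and expand the loss about the group mean. □

### A.3 Proofs concerning the choice of regularizer

A local minimum in $Q$ of (3) with $\theta=T(Q)$ is also a joint local minimum, because $T(Q)$ is the optimal $\theta$ for every $Q$.

**Proof of Proposition 7:** Call agents $0,1,2$ lower and the other two upper. The lower agent $m$ *owns* $x_m^+$ and $x_{m+1}^-$. Both upper agents own all upper points. The remaining entries of $Q$ are *off* entries. Twelve of them are *short*, joining a lower point to a lower agent, and the other 24 are *long*.

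The midpoint of the points owned by lower agent $m$ is

$$\theta_m^0=-\tfrac12(D+\sqrt3)\,e_{m+2}.$$

Each of those points is at distance $(\sqrt3D-1)/2$ from it. Its squared distance to either other midpoint is larger by at least $\sqrt3(D+\sqrt3)$.

Let $\mathcal K\subset\mathcal Q$ be the set on which short entries are at most $10^{-3}/D$ and long entries are at most $10^{-3}/H$. This compact set contains a strictly positive matrix: set all off entries to $10^{-3}/H$ and split the rest of each row equally among its owners. The objective, with $\theta=T(Q)$, therefore attains a finite minimum on $\mathcal K$. Let $Q$ be a minimizer.

In a lower column, the entries of lower points differ from their zero-one values by at most $0.012/D$ in total. The entries of upper points total at most $0.004/H$. Lower points have norm at most $2D$, and upper points have norm at most $2H$. Hence $\|\theta_m-\theta_m^0\|\le0.016$. Similarly, each upper centre is within $0.006$ of the segment joining the upper points.

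It follows that the loss at a short entry exceeds the loss at the owned entry of its row by at least $D/2$. The loss at a long entry exceeds every owned loss in its row by at least $H^2/2$. Also, each lower point is at least $0.8D$ from every centre, so $E\ge D^2/3$.

It remains to show that no upper bound defining $\mathcal K$ is active. Form a graph with one node for each lower agent and one node for the two upper agents together. Regard each off entry $(j,m)$ as an arc from the owner of $j$ to $m$, with flow $Q_{jm}$. The load constraints make this flow a circulation. It is therefore a sum of at most 36 flows on simple cycles.

Suppose that an off entry attains its bound. It then lies on a simple cycle whose arcs all carry at least $p$, where $p=c/D$ if the entry is short and $p=c/H$ if it is long. Decrease the arcs of this cycle at unit rate. At each node, assign the mass freed from the point of the outgoing arc to the agent of the incoming arc. This increases only owned entries, so a small step stays in $\mathcal K$.

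The cycle has at most four arcs. By convexity, $N$ times the regularization term increases at rate at most $4\tau\chi(p)$. By (2), $NE$ decreases at rate at least $D/2$ in the short case and $H^2/2$ in the long case. Condition (4) makes the total rate negative, which contradicts minimality. Thus $Q$ is a local minimum on $\mathcal Q$. □

**Proof of Theorem 5(a):** We may assume that $K\ge1$. Use the data of section 5.1 with $A\ge100\sqrt K$, so that $D^2/3>K$.

Objective (3) has a global minimizer for every $\tau$. If that minimizer has $E>K$, nothing more is needed for this $\tau$. Call $\tau$ *small* if some global minimizer has $E\le K$. We will choose $A,D,H$ so that every small $\tau$ satisfies (4).

Consider a global minimizer with $E\le K$. Each point satisfies $\sum_mQ_{jm}d_{jm}\le10K$. Each of the five natural pairs therefore has an agent within $6\sqrt K$ of both its points. Different pairs are at least $A$ apart, so these five agents are distinct. Every other agent has loss at least $A^2/2$ on the pair. Thus each point gives mass at least $1-p_0$ to the agent of its pair, where $p_0=20K/A^2$.

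Take points $j,j'$ in different pairs, at distance $d$, and let $m,m'$ be the agents of these pairs. The losses $d_{jm'}$ and $d_{j'm}$ lie in $[d^2/2,\,2d^2]$. Hence $Q_{jm'}$ and $Q_{j'm}$ are at most $20K/d^2$. Increasing these two entries, while decreasing $Q_{jm}$ and $Q_{j'm'}$ at the same rate, cannot lower the objective. Since $r'$ is non-decreasing,

$$\tau\,\big[r'(1-p_0)-r'(20K/d^2)\big]\le2d^2 .\tag{16}$$

This holds for $d=A$ and for some $d\in[H,2H]$.

Put $\varphi(p)=p\chi(p)$. At zero, it has the same lower and upper limits as $p|r'(p)|$.

*Case 1: $\liminf\varphi=0$.* If $r$ is affine, then $\chi=0$ and (4) always holds. Otherwise, fix $A$ so large that $r'(1-p_0)>r'(p_0)$. Then (16), with $d=A$, bounds all small $\tau$ by a number independent of $D$ and $H$.

Put $H=100D$, and let $D\to\infty$ along a sequence on which $\varphi(c/H)\to0$. On this sequence, $\chi(c/D)\le\chi(c/H)=o(D)$. Eventually (4) holds for all small $\tau$.

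*Case 2: $\limsup\varphi=\infty$.* Fix $D=A=100\sqrt K$. Since $\varphi$ is continuous, there is a sequence $q\to0$ with $\varphi(q)=\max_{[q,1]}\varphi\to\infty$. Define $H$ by $q=20K/H^2$.

Eventually $\chi(q)\ge2\chi(1/2)$. Then (16), with $d\in[H,2H]$, gives $\tau\chi(q)\le16H^2$. Equivalently, every small $\tau$ satisfies

$$\tau\varphi(q)\le320K .$$

The small weights thus tend uniformly to zero, which gives the first inequality in (4). Eventually $c/H\ge q$, so $\varphi(c/H)\le\varphi(q)$. Hence $\tau\chi(c/H)\le320KH/c=o(H^2)$, which gives the second.

In both cases, Proposition 7 completes the proof. □

**Proof of Theorem 5(b):** The hypotheses give a constant $K\ge1$ such that, on $(0,1]$,

$$1/K\le p\,(1+\chi(p))\le K,\qquad p^2r''(p)\le K .$$

They also give $r(0)=+\infty$, so local minima are strictly positive. Stationarity provides $a_j,b_m$ with $d_{jm}-a_j-b_m=-\tau r'(Q_{jm})$. After shifting each $a_j$ by a constant, the slacks become $s_{jm}=\tau(1+\chi(Q_{jm}))$. Thus $\tau/K\le Q_{jm}s_{jm}\le K\tau$. The second-order condition gives

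$$2|T(h)|^2\le\tau\Big\langle\sum_mr''(Q_{jm})h_{jm}^2\Big\rangle\le\frac{K^3}\tau\Big\langle\sum_mh_{jm}^2s_{jm}^2\Big\rangle .$$

An optimal balanced partition has $\nu\le W=E_{\rm bal}$. Choose $\tau=10^4K^3ME_{\rm bal}$. Apply Lemma 10 with $\tau/K^3$ in place of $\tau$, and with $\Gamma=KM\tau$. It gives $E\le E^*+470K^5M^3\tau$. □

**Proof of Proposition 8:** Let $F(\theta)$ be the barrier objective minimized over assignments. The unique minimizer is $Q_{jm}=\tau/(d_{jm}-a_j)$, where $a_j<\min_md_{jm}$. Moreover,

$$\partial F/\partial\theta_m=\tfrac23\sum_jQ_{jm}(\theta_m-x_j).$$

Consider the box $|\theta_1|\le1$, $|\theta_2-D|\le\sqrt\tau$, $|\theta_3-D|\le\sqrt\tau$. Let $D\to\infty$. Uniformly on the box, a point and an agent at distance of order $D$ have $Q_{jm}=O(D^{-2})$. They contribute $O(D^{-1})$ to the derivative. Hence $\partial F/\partial\theta_1=\frac43\theta_1+o(1)$.

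For the point $D$, one of agents 2 and 3 has mass at least $1/3$, and so has slack at most $3\tau$. Their losses on this point differ by at most $\tau$, so both have mass at least $1/4$.

For large $D$, the outward derivative of $F$ is therefore positive on every face of the box. The minimum over the box is interior and gives a local minimum. At that minimum, the points $\pm K$ have loss at least $(K-1)^2$ under every agent. □

### A.4 Computational property proofs

**Proof of Theorem 6:** We have $E\ge E^*$. In each row, $\sum_m\log(MQ_{jm})\le0$ by concavity of the logarithm. Hence $\Psi\ge0$.

Each update of $Q$ adds a direction $h$ for which $w_{jm}=h_{jm}/Q_{jm}$ has Euclidean norm $1/3$. Thus $Q$ stays positive. For $|t|<1$ we have $t-\log(1+t)\le t^2/(2(1-|t|))$. By (2), the update and the following quadratic update together change $\Psi$ by at most

$$\sum_{jm}g_{jm}w_{jm}-\frac N\tau|T(h)|^2+\frac1{12}.$$

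For a linear update, the first term is $-\|g\|/3<-1/6$. For a curvature update, the first term is non-positive and $\frac N\tau|T(h)|^2>1/9$. Every update therefore lowers $\Psi$ by at least $1/36$.

Halving $\tau$ raises $\Psi$ by $N(E-E^*)/\tau$. This is done only at $\tau$-stable points. While $\tau\ge10^4M\nu$, Theorem 1 bounds the increase by $1100NM^3$. Both counts follow.

Computing $g$ is a least-squares problem in $n$ variables. Condition (S3) asks whether an explicit quadratic form is positive semidefinite on the space of directions. The form can be built in $O(n^2R)$ operations. Symmetric elimination then confirms (S3), or returns a violating direction, in $O(n^3)$ operations. □

## References

[1] Arthur, D., Vassilvitskii, S. (2007). k-means++: the advantages of careful seeding. *Proc. SODA*, 1027–1035.

[2] Balanov, A., Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

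[3] Birkhoff, G. (1946). Tres observaciones sobre el álgebra lineal. *Univ. Nac. Tucumán Rev. Ser. A*, **5**, 147–151.

[4] Bradley, P.S., Bennett, K.P., Demiriz, A. (2000). Constrained k-means clustering. Microsoft Research report MSR-TR-2000-65.

[5] Gonzaga, C.C. (1992). Path-following methods for linear programming. *SIAM Review*, **34**, 167–224.

[6] Haeser, G., Liu, H., Ye, Y. (2019). Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Mathematical Programming*, **178**, 263–299.

[7] Jacobs, R.A., Jordan, M.I., Nowlan, S.J., Hinton, G.E. (1991). Adaptive mixtures of local experts. *Neural Computation*, **3**, 79–87.

[8] Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J., Jordan, M.I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems 29*.

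[9] Kanungo, T., Mount, D.M., Netanyahu, N.S., Piatko, C.D., Silverman, R., Wu, A.Y. (2004). A local search approximation algorithm for k-means clustering. *Computational Geometry*, **28**, 89–112.

[10] Kumar, A., Kannan, R. (2010). Clustering with spectral norm and the k-means algorithm. *Proc. FOCS*, 299–308.

[11] Lewis, M., Bhosale, S., Dettmers, T., Goyal, N., Zettlemoyer, L. (2021). BASE layers: simplifying training of large, sparse models. *Proc. ICML*.

[12] Luo, W., Mixon, D.G. (2025). BalLOT: balanced k-means clustering with optimal transport. arXiv:2512.05926.

[13] Mena, G. (2026). On model-based clustering with entropic optimal transport. arXiv:2605.03240.

[14] Mena, G., Nejatbakhsh, A., Varol, E., Niles-Weed, J. (2020). Sinkhorn EM: an expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548.

[15] Mérigot, Q., Santambrogio, F., Sarrazin, C. (2021). Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. arXiv:2106.07911.

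[16] Qian, W., Zhang, Y., Chen, Y. (2020). Structures of spurious local minima in k-means. arXiv:2002.06694.

[17] Rankin, R.A. (1955). The closest packing of spherical caps in n dimensions. *Proc. Glasgow Mathematical Association*, **2**, 139–144.

[18] Rose, K. (1998). Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proceedings of the IEEE*, **86**, 2210–2239.

[19] Szymanski, P.T., Lemmon, M., Bett, C.J. (1996). Hybrid interior point training of modular neural networks. Technical report ISIS-96-007, University of Notre Dame.

[20] Zhou, M., Xu, W., Fazel, M., Du, S.S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
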